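\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{example}{Example}
\newtheorem{appxlem}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\sx}{S_{\bm X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\left\Vert #1\right\Vert_{\mathrm{op}}}
\newcommand{\hs}[1]{\left\Vert #1\right\Vert_{\mathrm{HS}}}
\newcommand{\lp}[1]{\bigl\Vert #1\bigr\Vert_{L^p}}

\title{One Gaussian Test Vector yields the J-L Lemma in RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the Johnson-Lindenstrauss (J-L) lemma of Kpotufe and Sriperumbudur, according to which a Gaussian sketch of a kernel Gram matrix approximately preserves $\ip{g,\Sigma^3f}_{\cH}$ over an entire RKHS $\cH$, where $\Sigma$ is the covariance operator of the data. The original proof rests on the Koltchinskii--Lounici theorem on sample covariance operators. We instead apply the sketch to one independent Gaussian vector. The resulting error is a product of two independent scalar variables, and one moment of that product controls the error on all of $\cH$. Every concentration inequality that we use is proved in full. The argument gives explicit constants, and lowers the power of the effective dimension in the sample size condition from five to one.
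\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bm K$ be the Gram matrix of a kernel $K$ on an i.i.d.\ sample $\bm X=\{X_i\}_{i=1}^n$, and let $Z$ be a $d\times n$ standard Gaussian matrix. The normalized sketch $\hat V^\top\doteq Z\bm K/(n\sqrt{nd})$ acts on a function $f$ in the reproducing kernel Hilbert space (RKHS) $\cH$ of $K$ through its vector of sample values $\sx f$. \citet{KS} showed that this map from $\cH$ to $\R^d$ behaves as a random projection for the inner product weighted by $\Sigma^3$, the cube of the covariance operator. Their result concerns the distortion
\[
\err\doteq\sup_{f,g\in\cH\setminus\{0\}}
\frac{\bigl|\ip{\hat V^\top\sx g,\hat V^\top\sx f}_2-\ip{g,\Sigma^3f}_\cH\bigr|}{\|f\|_\cH\|g\|_\cH}.
\]
Write $\kappa=\sup_xK(x,x)$, and let $s_A=\tr(A)/\op{A}$ be the \emph{effective dimension} of a positive operator $A$. Their Theorem~1 states that, for $\tau\ge1$ and $n\ge6272\kappa s_\Sigma^5\tau/\op{\Sigma}$, with probability at least $1-5e^{-\tau}$,
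\begin{equation}\label{eq:KS}
\err\le3\mathfrak C\op{\Sigma}^3\frac{\sqrt{2s_{\Sigma^3}}+\sqrt\tau}{\sqrt d}
+\frac{28\op{\Sigma}^{5/2}\sqrt{2\kappa s_\Sigma\tau}}{\sqrt n},
\end{equation}
where $\mathfrak C$ is an unspecified universal constant. Their proof also assumes $d\ge 4s_{\Sigma^3}\vee\tau$. This hypothesis is missing from the printed statement, but up to a constant factor it is necessary (Example~\ref{ex:d}). Our aim is a proof of \eqref{eq:KS} from first principles.

\paragraph{Results Overview.}
Theorem~\ref{thm:main} bounds $\err$ for every $d\ge1$, as soon as $n\ge64\kappa s_\Sigma\tau/\op{\Sigma}$. For $d\ge s_{\Sigma^3}\vee\tau$ it gives \eqref{eq:KS} with $\mathfrak C=132$.

\emph{Method.} Like \citet{KS}, we separate the error due to $Z$ from the error due to $\bm X$, and treat the latter with Bernstein's inequality in Hilbert--Schmidt norm. The difficulty lies in the error due to $Z$, which must be bounded in all directions at a cost of only $\sqrt{s_{\Sigma^3}}$. For this they invoke the theorem of \citet{KL}, whose proof uses generic chaining. We use the inequality
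\begin{equation}\label{eq:test}
\op{M}\le\frac ep\,\bigl(\E\ip{w,Mw}^p\bigr)^{1/p},
\end{equation}
valid for a symmetric matrix $M$, a standard Gaussian vector $w$ and even $p$. It takes a few lines to prove (Lemma~\ref{lem:test}). When $M$ is the sketching error, the right side factors exactly into two chi-square moments once we average over $Z$.

\emph{Comparison with other proofs.} The original argument can already be made lighter by substituting another proof of the covariance bound. The most elementary ones we know are those of \citet{CNW} and \citet{Zh}. The first passes from one vector to a subspace by an $\varepsilon$-net, and then from subspaces to the effective dimension by sorting the singular vectors into blocks and summing over pairs of blocks. The second uses the variational formula for relative entropy, with a Gaussian prior and truncated Gaussian posteriors whose divergence must be computed. Both need a scalar concentration estimate, as we do. In our proof, however, the whole passage from the scalar estimate to the uniform one is \eqref{eq:test} followed by Fubini's theorem. There is no net, no blocking of the spectrum, no truncation and no change of measure.

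\paragraph{Further Related Work.}
Inequality \eqref{eq:test} is not new. Its bilinear form is, up to a constant, a consequence of the lower bound for Gaussian chaos moments in \citet{La}. That form appears with the constant and the proof used here in \citet[Lemma~2.2 and Remark~2.6]{DM}, and \eqref{eq:test} follows by polarization. Dartois and McKenna average over random test vectors to bound injective norms of random tensors, and theirs is the work closest to ours in method. Similar averaging underlies the formula of \citet{Go} for the $p$-summing constant of Euclidean space; see also \citet{LN}. These works obtain bounds in terms of the ambient dimension. What we add is the observation that, for a sketch, letting the covariance act on the unnormalized test vector replaces that dimension by a trace, and so gives the effective-dimension bound at once.

The covariance bound has also been derived from a matrix deviation inequality based on chaining \citep{LMPV}, from the Slepian--Fernique inequality \citep[in expectation]{vH}, and from the Gaussian min-max theorem \citep{Han}. The last of these gives optimal leading constants, which our argument does not.

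\subsection*{Paper Outline}
Notation is fixed in Section~\ref{sec:prelim}, and Section~\ref{sec:intuition} explains the idea. The theorem is proved in Section~\ref{sec:results}, from one proposition and three lemmas whose proofs are in the appendix. Section~\ref{sec:relations} contains two complements that the proof does not use.

\section{Preliminaries}\label{sec:prelim}

The setting is that of \citet{KS}. The points $X_i$ are drawn independently from a Borel probability measure on a separable topological space $\mathcal X$. The kernel $K$ is continuous with $\kappa<\infty$; in particular $\cH$ is separable. With $K_x\doteq K(\cdot,x)$ and $(f\otimes f)g\doteq\ip{f,g}_\cH f$, put
\[
\Sigma\doteq\E\,K_{X_1}\otimes K_{X_1},\qquad
\Sigma_n\doteq\frac1n\sum_{i=1}^nK_{X_i}\otimes K_{X_i}.
\]
We assume $\Sigma\ne0$, so that $s_\Sigma$ and $s_{\Sigma^3}$ are defined and at least $1$. The operator and Hilbert--Schmidt norms are $\op{\cdot}$ and $\hs{\cdot}$. Thus $\hs{K_x\otimes K_x}=K(x,x)$ and $\tr(\Sigma)=\E K(X_1,X_1)$. For a real random variable $Y$ we write $\|Y\|_{L^p}\doteq(\E|Y|^p)^{1/p}$, and $a\vee b$ is the larger of $a$ and $b$.

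The entries of $Z$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $\bm X$. The sampling operator $\sx f\doteq(f(X_i))_{i=1}^n$ satisfies $\sx\sx^*=\bm K$ and $\sx^*\sx=n\Sigma_n$, by the reproducing property. Hence $B_{\bm X}\doteq n^{-3/2}\bm K\sx$ satisfies
\[
\hat V^\top\sx=\frac1{\sqrt d}ZB_{\bm X},\qquad B_{\bm X}^*B_{\bm X}=\Sigma_n^3.
\]
With $W\doteq\frac1dZ^\top Z-I_n$, it follows that
\begin{equation}\label{eq:split}
\err=\op{\tfrac1dB_{\bm X}^*Z^\top ZB_{\bm X}-\Sigma^3}
\le\op{B_{\bm X}^*WB_{\bm X}}+\op{\Sigma_n^3-\Sigma^3}.
\end{equation}

\section{Intuition on Gaussian Test Vectors}\label{sec:intuition}

This section is motivation only. Fix the sample, and write $B=B_{\bm X}$ and $M=B^*WB$. The direction $u$ in which $M$ is largest depends on $Z$, so a bound for a fixed vector does not apply to it. An independent Gaussian vector $w$ has no such dependence, and the distortion of its squared length is explicit:
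\[
\ip{w,Mw}=\frac1d\|ZBw\|_2^2-\|Bw\|_2^2\ \overset{\text{law}}{=}\ \|Bw\|_2^2\Bigl(\frac{\chi^2_d}{d}-1\Bigr).
\]
High moments of this variable still detect $u$, because $\ip{u,w}^2$ has $L^p$ norm of order $p$ whatever $u$ is. This is the factor $1/p$ in \eqref{eq:test}. The price is the $L^p$ norm of $\|Bw\|_2^2$, which is of order $\tr(B^*B)+p\op{B^*B}$. We therefore expect
\[
\lp{\op{M}}\lesssim\Bigl(\frac{\tr(B^*B)}p+\op{B^*B}\Bigr)\Bigl(\sqrt{\frac pd}+\frac pd\Bigr).
\]
The trace term is absorbed once $p$ exceeds the effective dimension, and Markov's inequality gives confidence $1-e^{-\tau}$ once $p\ge\tau$. So we take $p$ of order $s_{\Sigma^3}\vee\tau$.

\section{Main Results}\label{sec:results}

We first state the precise form of this estimate, which is proved in Appendix~\ref{app:proof}.

\begin{pro}\label{pro:sketch}
Let $B:\cH\to\R^n$ be a fixed bounded operator. Let $a>0$ and an even integer $p\ge2$ satisfy $\op{B^*B}\le a$ and $\tr(B^*B)\le pa$. Then for every $d\ge1$, with probability at least $1-e^{-p}$,
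\[
\op{B^*WB}\le33a\Bigl(\sqrt{\frac{2p}d}+\frac{2p}d\Bigr).
\]
\end{pro}

\begin{thm}[J-L lemma in RKHS]\label{thm:main}
Let $\tau\ge1$, put $r\doteq s_{\Sigma^3}\vee\tau$, and suppose that
\[
n\ge\frac{64\kappa s_\Sigma\tau}{\op{\Sigma}}.
\]
Then for every $d\ge1$, with probability at least $1-3e^{-\tau}$ over $(\bm X,Z)$,
\begin{equation}\label{eq:main}
\err\le132\op{\Sigma}^3\Bigl(\sqrt{\frac rd}+\frac{2r}d\Bigr)
+\frac{8\op{\Sigma}^{5/2}\sqrt{\kappa s_\Sigma\tau}}{\sqrt n}.
\end{equation}
\end{thm}

\noindent{\bf Remark.} (Recovering the original bound) If $d\ge r$, the expression in parentheses is at most $3\sqrt{r/d}\le3(\sqrt{2s_{\Sigma^3}}+\sqrt\tau)/\sqrt d$. So \eqref{eq:main} implies \eqref{eq:KS} with $\mathfrak C=132$, under weaker conditions on both $n$ and $d$ than those used by \citet{KS}, and with a smaller failure probability.

\begin{proof}
Write $\lambda\doteq\op{\Sigma}$ and $D\doteq\Sigma_n-\Sigma$. The operator $D$ is the average of the i.i.d.\ centered operators $\xi_i=K_{X_i}\otimes K_{X_i}-\Sigma$, for which
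\[
\hs{\xi_i}\le2\kappa,\qquad\E\hs{\xi_i}^2\le\E K(X_i,X_i)^2\le\kappa\tr(\Sigma).
\]
The hypothesis on $n$ implies $n\ge4\kappa\tau/\tr(\Sigma)$, so Lemma~\ref{lem:mean} applies in the space of Hilbert--Schmidt operators. With probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:good}
\hs{D}\le\delta\doteq2\sqrt{\frac{\kappa\lambda s_\Sigma\tau}n}\le\frac\lambda4.
\end{equation}
Fix a sample for which \eqref{eq:good} holds. Then $\op{\Sigma_n}\le\frac54\lambda$, and so
\begin{equation}\label{eq:cube}
\op{\Sigma_n^3-\Sigma^3}=\op{\Sigma_n^2D+\Sigma_nD\Sigma+D\Sigma^2}
\le\bigl(\tfrac{25}{16}+\tfrac54+1\bigr)\lambda^2\delta\le4\lambda^2\delta.
\end{equation}
The right side is the last term of \eqref{eq:main}.

Next let $(e_j)$ be an orthonormal eigenbasis of $\Sigma_n$. By the triangle inequality in $\ell^3$,
\[
\tr(\Sigma_n^3)^{1/3}
\le\Bigl(\sum_j\ip{e_j,\Sigma e_j}_\cH^3\Bigr)^{1/3}+\Bigl(\sum_j|\ip{e_j,De_j}_\cH|^3\Bigr)^{1/3}
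\le\tr(\Sigma^3)^{1/3}+\hs{D}.
\]
The second step uses Jensen's inequality $\ip{e_j,\Sigma e_j}_\cH^3\le\ip{e_j,\Sigma^3e_j}_\cH$ and $\|\cdot\|_{\ell^3}\le\|\cdot\|_{\ell^2}$. Since $\hs{D}\le\lambda/4\le\tr(\Sigma^3)^{1/3}/4$ and $(5/4)^3<2$, we obtain
\[
\op{\Sigma_n^3}\le2\lambda^3,\qquad\tr(\Sigma_n^3)\le2\lambda^3s_{\Sigma^3}.
\]
Let $p$ be the least even integer with $p\ge r$; then $p\le2r$, because $r\ge1$. Proposition~\ref{pro:sketch} applies to $B_{\bm X}$ with this $p$ and $a=2\lambda^3$. With probability at least $1-e^{-\tau}$ over $Z$, it gives
\[
\op{B_{\bm X}^*WB_{\bm X}}\le132\lambda^3\Bigl(\sqrt{\frac rd}+\frac{2r}d\Bigr).
\]
Insert this and \eqref{eq:cube} into \eqref{eq:split}, and add the two failure probabilities.
\end{proof}

\section{Relations to the Original Statements}\label{sec:relations}

\subsection{The Condition on the Projection Dimension}

The term $2r/d$ in \eqref{eq:main} dominates only when $d$ is small compared with $r$. In that range \eqref{eq:KS} is false in general, so nothing has been lost by including the term.

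\begin{example}[Identity covariance]\label{ex:d}
Let $X_i$ be uniform on $\{1,\dots,q\}$ and let $K(x,y)=q\,\mathbf 1\{x=y\}$, so that $\dim\cH=q$, $\Sigma=I$ and $s_{\Sigma^3}=q$. For every $\mathfrak C>0$ there is an $L$ with the following property. If either (i) $\tau=2$ and $q\ge Ld$, or (ii) $q=1$ and $\tau\ge Ld$, then for all large $n$ the bound \eqref{eq:KS} fails with probability greater than $5e^{-\tau}$.
\end{example}

Indeed, by the identity in \eqref{eq:split}, $\err$ has the law of $\|\Sigma_n^{3/2}G\Sigma_n^{3/2}-I\|_{\mathrm{op}}$. Here $G=\frac1d\sum_{i=1}^dw_i\otimes w_i$, and the $w_i$ are i.i.d.\ standard Gaussian vectors in $\cH$, independent of $\bm X$. As $n\to\infty$, this norm converges almost surely to $\op{G-I}\ge\|w_1\|_\cH^2/d-1$, while the last term of \eqref{eq:KS} falls below $1$. The lower limit of the failure probability is therefore at least
\[
\Prob\bigl\{\chi_q^2>2d+3\mathfrak C\sqrt d\,(\sqrt{2q}+\sqrt\tau)\bigr\}.
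\]
Take $L$ large. In case (i) the threshold is at most $q/2$, and by Chebyshev's inequality the probability is at least $1-8/q>5e^{-2}$. In case (ii) the threshold is at most $\tau$, and $\Prob\{\chi_1^2>\tau\}\sim\sqrt{2/(\pi\tau)}\,e^{-\tau/2}$ exceeds $5e^{-\tau}$. \qed

\subsection{The Population Projection}

\citet{KS} compare the sketch with the map $\Theta f=d^{-1/2}(\ip{v_i,f}_\cH)_{i=1}^d$, where the $v_i$ are i.i.d.\ centered Gaussian elements of $\cH$ with covariance $\Sigma^3$. Their guarantee for $\Theta$ (their Proposition~1) also follows from our argument.

\begin{example}[Distortion of $\Theta$]
Let $\tau\ge1$ and $d\ge r=s_{\Sigma^3}\vee\tau$. With probability at least $1-e^{-\tau}$,
\[
\op{\Theta^*\Theta-\Sigma^3}\le198\op{\Sigma}^3\sqrt{r/d}.
\]
\end{example}

To see this, let $(f_j)$ be an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\lambda_j$, and let $P_k$ project onto the span of $f_1,\dots,f_k$. Then $\Theta P_k$ has the law of $d^{-1/2}ZB$, with $n=k$ and $Bf=(\lambda_j^{3/2}\ip{f_j,f}_\cH)_{j\le k}$. Proposition~\ref{pro:sketch}, with $a=\op{\Sigma}^3$ and an even $p\in[r,2r]$, gives the stated bound for $\op{P_k(\Theta^*\Theta-\Sigma^3)P_k}$. These norms increase to $\op{\Theta^*\Theta-\Sigma^3}$, so the bound passes to the limit. \qed

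\appendix

\section{Proof of Proposition~\ref{pro:sketch}}\label{app:proof}

We may assume $B\neq0$. The self-adjoint operator $M=B^*WB$ vanishes on $\ker B$, so we regard it as an operator on the finite-dimensional space $\cF=(\ker B)^\perp$. Let $w$ be a standard Gaussian vector in $\cF$, independent of $Z$. Given $w$, the vector $ZBw$ is $\mathcal N(0,\|Bw\|_2^2I_d)$. Hence $\ip{w,Mw}=\frac1d\|ZBw\|_2^2-\|Bw\|_2^2$ has the law of $\|Bw\|_2^2\,(\chi_d^2/d-1)$, with independent factors. Apply Lemma~\ref{lem:test} for each fixed $Z$, and average its $p$-th power over $Z$:
\[
\lp{\op{M}}\le\frac ep\,\lp{\,\|Bw\|_2^2\,}\;\lp{\chi_d^2/d-1}.
\]
Lemma~\ref{lem:chi} bounds both factors. For the first, the weights are the eigenvalues of $B^*B$ on $\cF$ and $T=pa$. For the second, there are $d$ weights equal to $1/d$ and $T=1$. Thus
\[
\lp{\,\|Bw\|_2^2\,}\le\tr(B^*B)+(\sqrt2+2)pa\le(3+\sqrt2)pa,
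\qquad
\lp{\chi_d^2/d-1}\le\sqrt{\frac{2p}d}+\frac{2p}d.
\]
By Markov's inequality, $\op{M}$ exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Finally, $e^2(3+\sqrt2)<33$. \qed

\section{Supplementary Results}\label{app:tools}

The three lemmas below are known, and are proved here so that the argument is complete. The first is the polarized matrix case of \citet[Lemma~2.2]{DM}.

\begin{appxlem}\label{lem:test}
Let $M$ be a self-adjoint operator on a finite-dimensional Euclidean space, and let $w$ be a standard Gaussian vector in that space. For every even $p\ge2$,
\[
\op{M}\le\frac ep\,\lp{\ip{w,Mw}}.
\]
\end{appxlem}

\begin{proof}
Let $w'$ be an independent copy of $w$, let $u$ be a unit eigenvector with eigenvalue $\pm\op{M}$, and let $\gamma$ be the $L^p$ norm of an $\mathcal N(0,1)$ variable. Integrating first over $w'$,
\[
\lp{\ip{w',Mw}}=\gamma\,\lp{\,\|Mw\|\,}\ge\gamma\,\lp{\ip{u,Mw}}=\gamma^2\op{M}.
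\]
The vectors $w_\pm=(w\pm w')/\sqrt2$ are standard Gaussian, and $2\ip{w',Mw}=\ip{w_+,Mw_+}-\ip{w_-,Mw_-}$. So the left side is at most $\|\ip{w,Mw}\|_{L^p}$. Lastly $\gamma^2\ge p/e$, since by concavity of the logarithm
\[
\log\gamma^p=\sum_{j=1}^{p/2}\log(2j-1)\ge\frac12\int_0^p\log t\,dt=\frac p2\log\frac pe.\qedhere
\]
\end{proof}

The second is a moment form of the usual chi-square bound \citep[cf.][]{LM}. The moment recursion in its proof is a standard device of Stein's method \citep[cf.][]{Ch}.

\begin{appxlem}\label{lem:chi}
Let $Q=\sum_{i=1}^ka_i(\zeta_i^2-1)$, where the $\zeta_i$ are i.i.d.\ $\mathcal N(0,1)$, $0\le a_i\le a$ and $\sum_ia_i\le T$. For every even $p\ge2$,
\[
\|Q\|_{L^p}\le\sqrt{2paT}+2pa.
\]
\end{appxlem}

\begin{proof}
Integration by parts gives $\E[(\zeta_i^2-1)F]=\E[\zeta_i\,\partial_iF]$ for any polynomial $F(\zeta_1,\dots,\zeta_k)$. Take $F=Q^{p-1}$, multiply by $a_i$ and sum over $i$. As $Q^{p-2}\ge0$,
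\[
\E Q^p=2(p-1)\,\E\Bigl[Q^{p-2}\sum_ia_i^2\zeta_i^2\Bigr]\le2pa\,\E\bigl[Q^{p-2}(Q+T)\bigr].
\]
By H\"older's inequality, $x=\|Q\|_{L^p}$ satisfies $x^2\le2pa(x+T)$, whence $x\le2pa+\sqrt{2paT}$.
\end{proof}

The third is Bernstein's inequality in Hilbert space \citep[Theorem~3.3.4]{Yu}, in the range that we need. Its proof goes through the bound on the hyperbolic cosine due to \citet{PS}.

\begin{appxlem}\label{lem:mean}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered elements of a separable real Hilbert space, with $\|\xi_1\|\le b$ and $\E\|\xi_1\|^2\le\sigma^2$, where $\sigma>0$. If $\tau>0$ and $n\ge\tau b^2/\sigma^2$, then
\[
\Prob\Bigl\{\Bigl\|\frac1n\sum_{i=1}^n\xi_i\Bigr\|>2\sigma\sqrt{\frac\tau n}\Bigr\}\le2e^{-\tau}.
\]
\end{appxlem}

\begin{proof}
Put $R=\sum_i\xi_i$. For even $p$, expand $\|R\|^p$ into the terms $\ip{\xi_{i_1},\xi_{i_2}}\cdots\ip{\xi_{i_{p-1}},\xi_{i_p}}$. A term in which some index occurs exactly once has mean zero, and every term is at most the product of the norms of its vectors. Grouping terms by the multiplicity $m_i$ of each index $i$,
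\[
\frac{\E\|R\|^p}{p!}\le\sum_{\substack{m_1+\dots+m_n=p\\ \text{all }m_i\ne1}}\ \prod_{i=1}^n\frac{\E\|\xi_i\|^{m_i}}{m_i!}.
\]
Let $t=\sqrt{\tau/(n\sigma^2)}$, so that $tb\le1$. Multiplying by $t^p$ and summing over even $p\ge0$ gives
\[
\E\cosh(t\|R\|)\le\Bigl(1+\sum_{m\ge2}\frac{t^m\,\E\|\xi_1\|^m}{m!}\Bigr)^n\le(1+t^2\sigma^2)^n\le e^\tau.
\]
The event in the statement is $\{t\|R\|>2\tau\}$, and by Markov's inequality its probability is at most $e^\tau/\cosh(2\tau)\le2e^{-\tau}$.
\end{proof}

\end{document}
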